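# A Note on When Bounded and Exact Query Learning Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare exact and bounded learning for all 2047 protocols formed from Angluin's query types and their restricted versions. In each direction we give a necessary and sufficient condition for learnability to transfer, both for query complexity and for running time. This sharpens two theorems of Castro, which give sufficient conditions. We also reduce the query overhead of passing from bounded to exact learning from a factor $m$ to $O(\log\log m)$, where $m$ is the length of the longest counterexample, and prove that this is optimal. Finally, we adapt the general dimension so that it applies to the exact model for arbitrary protocols.

## 1 Introduction

In Angluin's exact model [1, 2], a learner must identify a language completely, and its resources may grow with the length $m$ of the longest counterexample it has seen. In Watanabe's bounded model [10], the learner receives a number $n$ and only has to be right on words of length at most $n$. Combinatorial characterizations of query complexity, such as those in [3, 6], are stated for the finite domains of the second model. It therefore matters when results can be moved from one model to the other.

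The question goes back to Gavaldà [5]. The closest work is Castro's note [4], which refines Gavaldà's comparison into two theorems. The first [4, Theorem 3] turns a bounded learner into an exact one when equivalence queries are available or can be simulated, multiplying the number of queries by about $m$. The second [4, Theorem 5] gives the converse for "closed" protocols, provided that the class contains short representations of the truncations of its concepts. As reported in [4], Gavaldà showed that the first implication can fail for weaker protocols.

We determine the full range of both implications for the eleven standard query types, which are also the types considered in [6].

From bounded to exact learning, subset queries alone, or superset queries alone, can take the place of equivalence queries as far as information is concerned. For computable learners they cannot in general. Restricted queries create a separate obstruction, even in the presence of equivalence queries. Thus [4, Theorem 3], which is correct for the five query types listed there, does not extend to every protocol. Wherever the implication holds, we obtain overhead $O(\log\log m)$, and we prove a matching lower bound for equivalence queries.

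From exact to bounded learning, the query version holds beyond closed protocols: for classes closed under truncation it fails precisely when subset or exhaustiveness queries return counterexamples. The polynomial time version is true, false, or equivalent to $\mathsf{P}=\mathsf{NP}$, and we determine which for every protocol.

Our simulations start from those of [4]. The adversary arguments follow Angluin's method [1]. Lemma 3 is essentially known, and Theorem 11 adapts an argument of [3]. The main results are Theorems 5, 6 and 9.

## 2 Representation Classes

Let $X=\{0,1\}^\star$, let $X_n$ be the set of words of length at most $n$, and let $\lambda$ be the empty word. Concepts are subsets of $X$. The *truncation* of $c$ at $n$ is $c_n=c\cap X_n$. We write $\bar S$ for $X\setminus S$, $\|S\|$ for cardinality and $\oplus$ for symmetric difference. The base of $\log$ is 2.

A *representation class* $\langle R,\phi\rangle$ consists of a set $R$ of strings over a finite alphabet $\Sigma$ and a map $\phi$ from $R$ to concepts, such that "$r\in R$" and "$x\in\phi(r)$" are decidable in polynomial time. A *problem* is a pair $(C,H)$, where $H=\phi(R)$ is the hypothesis class and the target class is $C=\phi(R_C)$ for a polynomial time decidable $R_C\subseteq R$. The length $l(c)$ is that of a shortest representation of $c$ in $R_C$. We put $C[l]=\{c\in C: l(c)\le l\}$, so that $\|C[l]\|\le\|\Sigma\|^{l+1}$.

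In our examples $H$ consists of $C$ and some *auxiliary* hypotheses, whose representations are marked with an extra symbol. A singleton $\{x\}$, or its complement, is represented by writing $x$ in full.

## 3 Query Learning

A membership query asks whether a word belongs to the target $c$. Every other query submits a hypothesis $h\in H$ and has a set of *violations*:

| Type | Symbol | Violations |
|---|---|---|
| equivalence | $\equiv$ | $h\oplus c$ |
| subset | $\subseteq$ | $h\setminus c$ |
| superset | $\supseteq$ | $c\setminus h$ |
| disjointness | dis | $h\cap c$ |
| exhaustiveness | exh | $\bar h\setminus c$ |

If there is no violation, the answer is YES. Otherwise any violation is an admissible answer, called a counterexample. These five types are *full*. Each has a *restricted* version, written with a subscript $r$, in which the counterexample is replaced by NO. Whenever we exhibit a counterexample, NO is understood for the restricted version.

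Until Section 3.5, a *protocol* $\Pi$ is a nonempty set of these eleven types. A concept *admits* an answer if that answer is admissible when the concept is the target. The teacher may choose among admissible answers adaptively. This is no stronger than a fixed answering function, since a learner need never repeat a query.

We use three simple observations.

*Duality.* Complementing all concepts and hypotheses exchanges $\subseteq$ with $\supseteq$, and dis with exh. It preserves the sets of violations.

*Word tests.* Every type other than $\equiv$ and $\equiv_r$ decides whether $x\in c$ in one query, if $H$ contains the needed hypothesis. This is $\{x\}$ for subset and disjointness queries, and its complement for superset and exhaustiveness queries.

*Cheap answers.* Given a family of $N\ge2$ targets that must be told apart, call an answer *cheap* if all of them but at most one admit it. After at most $N-2$ cheap answers, two targets remain possible. So a learner that receives cheap answers asks at least $N-1$ queries.

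Several of our families are built from the sets
$$K_w=\{00w\}\cup\{01v: v\in\{0,1\}^k,\ v\ne w\}\cup\{10v: v\in\{0,1\}^k\},$$
where $w\in\{0,1\}^k$ and $k\ge1$. For distinct $v,w\in\{0,1\}^k$, with hypothesis $K_v$ and target $K_w$,
$$00v \text{ violates } \equiv \text{ and } \subseteq,\qquad 01v \text{ violates } \supseteq,\qquad 10v \text{ violates dis},\qquad 11v \text{ violates exh}.\tag{1}$$

### 3.1 Exact Learning

A *strategy* is any deterministic rule, not necessarily computable, for choosing the next query or the output. An exact strategy receives $l$. For every target $c\in C[l]$ and every teacher, it must stop and output a representation of $c$. It is *polynomial* if, at every moment, the number and the length of its queries are at most $p(l,m)$. Here $p$ is a polynomial and $m$ is the length of the longest counterexample received so far, initially 0. All polynomial bounds are taken nondecreasing and at least 1.

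**Definition 1** *A problem is* nonuniformly learnable *under $\Pi$ if it has a polynomial exact strategy. It is* query learnable *if the strategy can be taken computable, and* learnable *if moreover its running time is at every moment polynomial in $l$ and $m$.*

We treat $l$ as an upper bound on $l(c)$, whereas the learner in [4] receives $l(c)$ itself. We return to this difference after Theorem 9.

### 3.2 Bounded Learning

A bounded strategy receives $(l,n)$. Its membership queries must lie in $X_n$, and its teacher intersects each set of violations with $X_n$ before answering. For every target $c\in C[l]$, it must output some $h\in H$ with $h_n=c_n$. It is *polynomial* if the number and the length of its queries are polynomial in $l$ and $n$.

**Definition 2** *A problem is* query bounded learnable *under $\Pi$ if it has a computable polynomial bounded strategy. It is* bounded learnable *if such a strategy runs in time polynomial in $l$ and $n$.*

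The next lemma shows that no nonuniform version of this definition is needed. Its counting argument appears in [3, 6]. Its second assertion is a form of results of Hellerstein et al. [7] and of Köbler and Lindner [8]. We include a proof for our setting.

**Lemma 3** *A problem with a polynomial bounded strategy is query bounded learnable. If $\mathsf P=\mathsf{NP}$, it is bounded learnable.*

**Proof** Let $d=p(l,n)$ be the bound of the strategy. For each truncation of a concept in $C[l]$, keep only the first string of $R_C$, in length-lexicographic order, that yields it. Let $V$ be the set of these strings that admit the answers received so far.

If $\|V\|\ge2$, there is a query of length at most $d$ all of whose answers remove at least $(\|V\|-1)/d$ members of $V$. Otherwise we could run the given strategy, always choosing an answer that removes fewer, and two different truncations would survive its whole run. Such a query can be found by exhaustive search, and it leaves at most $(1-\frac1{2d})\|V\|$ members. Hence $O(d(l+1))$ queries leave a single member, which we output.

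Now assume $\mathsf P=\mathsf{NP}$. Membership in $V$ is a predicate of the polynomial hierarchy, so it is in $\mathsf P$. Stockmeyer [9] proved that the number of witnesses of a polynomial time predicate can be approximated within a factor $1+\varepsilon$, deterministically with a $\Sigma_2^p$ oracle, in time polynomial in the input length and $1/\varepsilon$. So if $N(Q,a)$ members of $V$ admit answer $a$ to query $Q$, we can compute in polynomial time a value $\tilde N$ with $N\le\tilde N\le(1+\frac1{4d})N$.

The collapse of the hierarchy also lets us find a query $Q$ of length at most $d$ minimizing $\max_a\tilde N(Q,a)$, test whether $\|V\|=1$, and find a member of $V$. The chosen query leaves at most $(1+\frac1{4d})(1-\frac1{2d})\|V\|\le(1-\frac1{4d})\|V\|$ members, which suffices. $\square$

### 3.3 From Bounded to Exact Learning

A NO from an unbounded teacher does not tell whether there is a short violation. This leads to the following condition.

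**Definition 4** *A protocol is* saturated *if, whenever it contains one of $\subseteq_r$, $\supseteq_r$, $\mathrm{dis}_r$, $\mathrm{exh}_r$, it also contains the corresponding full type.*

No requirement is placed on $\equiv_r$. Below, an implication *holds* for $\Pi$ if it is true under $\Pi$ for all problems.

**Theorem 5** *Let $\Pi$ be a protocol.*

1. *"Query bounded learnable implies nonuniformly learnable" holds if and only if $\Pi$ is saturated and contains at least one of $\equiv$, $\subseteq$, $\supseteq$. In that case the exact strategy can be taken computable whenever equality of concepts in $C$ is decidable from their representations.*

2. *"Query bounded learnable implies query learnable" holds if and only if $\Pi$ is saturated and contains either $\equiv$ or both $\subseteq$ and $\supseteq$. The same condition characterizes "bounded learnable implies learnable".*

3. *In all the positive cases, suppose that the bounded learner asks at most $q(l,n)$ queries, where $q\ge1$ is nondecreasing in $n$, polynomially bounded, and computable in time polynomial in $l$ and $n$. Put $\bar m=\max(m,2)$. Then the exact learner has asked, at every moment, at most*
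$$8\,q(l,\bar m)\,(\log\log\bar m+2)$$
*queries.*

**Proof** We first prove the positive statements. Let $B$ be the bounded learner and let $q$ be as in part 3; its polynomial bound is always a possible choice. We may assume that the output of $B$ has polynomial length. This is automatic in the polynomial time case. Otherwise, exhaustive search replaces the output by a member of $C[l]$ with the same truncation.

The exact learner works in stages. Let $m_j$ be the value of $\bar m$ when stage $j$ begins. Let $n=n_j$ be the largest integer in $[m_j,m_j^2]$ such that $q(l,n)\le2q(l,m_j)$. Call a counterexample *long* if its length exceeds $n$. The stage simulates $B(l,n)$, abandons the simulation as soon as a long counterexample arrives, and ends with a closing step.

Membership queries and full queries of $B$ are passed to the teacher. Restricted queries other than $\equiv_r$ are replaced by their full versions, which are available by saturation. Unless a long counterexample arrives, this provides an answer that the bounded teacher could have given. It remains to handle $\equiv_r$, the output of $B$, and the closing step.

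*Suppose that $\Pi$ contains $\equiv$, or both $\subseteq$ and $\supseteq$.* Then at most two queries perform a full equivalence test, and we stop whenever such a test succeeds. We use this test for the $\equiv_r$ queries of $B$. We also apply it to the output of $B$, where any counterexample must be long. The closing step of stage $j$ tests the $j$th string of $\Sigma^\star$ in length-lexicographic order, if that string is in $R_C$. So the learner stops no later than when it reaches a shortest representation of $c$.

*Otherwise, by duality, suppose that $\Pi$ contains $\subseteq$.* To *probe* a nonempty set $W\subseteq C[l]$, choose $g\in W$ maximal under inclusion and ask whether $g\subseteq c$. If the answer is YES and $c\in W$, then $c=g$. Put $W(h)=\{g\in C[l]:g_n=h_n\}$.

- Suppose that $B$ asks $\equiv_r$ with hypothesis $h$. If $W(h)$ is empty, answer NO. Otherwise choose a maximal $g\in W(h)$, ask $\equiv_r$ with $g$, and stop if the answer is YES. If it is NO, probe $W(h)$ with this $g$. A YES now means $g\subsetneq c$, so $c\notin W(h)$. A counterexample in $X_n$ also shows $c\notin W(h)$. In both cases NO is the correct answer for $B$.
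- When $B$ outputs $h$, probe $W(h)$. Since $c\in W(h)$, we either identify $c$ or receive a long counterexample.
- In the closing step, probe the set of members of $C[l]$ not refuted in earlier closing steps. This identifies $c$ or refutes one more concept, so the learner eventually stops.

If equality is decidable, maximal elements can be computed. Search for an $N$ at which all distinct members of $C[l]$ have distinct truncations, and choose $g\in W$ with $g_N$ maximal.

*Counting the queries.* In both cases stage $j$ asks at most $2q(l,n_j)+4\le8q(l,m_j)$ queries. If another stage follows, then $m_{j+1}>n_j$. By the choice of $n_j$,
$$m_{j+1}>m_j^2\qquad\text{or}\qquad q(l,m_{j+1})>2q(l,m_j).$$
At most $\log\log\bar m$ completed stages satisfy the first inequality, and each costs at most $8q(l,\bar m)$. For the others, $q(l,m_j)<q(l,m_{j+1})-q(l,m_j)$, so their total cost telescopes to at most $8q(l,\bar m)$. Adding the current stage gives part 3.

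Since $n_j\le\bar m^2$, all queries have polynomial length. There have been at most $\bar m$ stages, so the first construction also preserves polynomial time.

We turn to the negative statements. Each of the following three problems is bounded learnable in polynomial time. The first two are not nonuniformly learnable, and the third is not query learnable. Together they cover all the remaining protocols.

In each problem the target $c_w$ is represented by the nonempty word $w$, and $k=|w|$. We use the tags
$$T_k=\{1^j:0\le j\le k\}\cup\{1^k0\}.$$
For $k'\ne k$, both $T_k\setminus T_{k'}$ and $T_{k'}\setminus T_k$ contain a word of length at most $k+1$ that begins with 1.

*Case A: $\Pi$ is not saturated.* By duality, $\tau_r\in\Pi$ and $\tau\notin\Pi$, where $\tau$ is $\subseteq$ or exh. Let $c_w=T_k\cup\{0x:x\in K_w\}$. Consider the sets $S=\{\lambda,10^j\}\cup U$, where $j\ge2$ and $U$ has one of the forms
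$$\{1^k0\},\qquad U_{k,i}=\{001v:|v|=k,\ v_i=1\}.$$
They are represented by their parameters in unary. The auxiliary hypotheses are these sets if $\tau$ is $\subseteq$, and their complements if $\tau$ is exh. Either way, $\tau_r$ asks whether $S\subseteq c$.

The bounded learner takes $j=n+2$, so that its teacher ignores $10^j$. It tests $1^{k'}0$ for $1\le k'\le\min(l,n-1)$. If all tests fail, then $k\ge n$, and any $c_v$ with $|v|=l$ is a correct output. Otherwise it knows $k$. If $n<k+3$, any $c_v$ with $|v|=k$ is correct. If $n\ge k+3$, it recovers $w$, because $U_{k,i}\subseteq c_w$ exactly when $w_i=0$.

In the exact model, take $l=k$ and the family $\{c_w:|w|=k\}$. Every query has a cheap answer of length at most $k+3$:

- A membership query has the same answer for all targets but at most one.
- For a hypothesis $c_v$ with $|v|=k$, use (1) with the prefix 0.
- For $c_v$ with $|v|\ne k$, use the tags for $\equiv,\subseteq,\supseteq$, the word $\lambda$ for dis, and the word $0$ for exh.
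- For an auxiliary hypothesis, answer NO to $\tau_r$, since $10^j$ is in no target. For every other available type, the violations include one of $S\cap c$, $\bar S\cap c$, $\bar S\setminus c$. For all targets, these sets contain $\lambda$, $1$ and $0$, respectively.

An exact strategy with bound $p$ would therefore satisfy $p(k,k+3)\ge2^k-1$ for all $k$, which is impossible.

*Case B: $\Pi$ contains none of $\equiv,\subseteq,\supseteq$.* By duality, assume that it contains a type other than exh and $\mathrm{exh}_r$. Let $c_w=\{\lambda,\,1,\,0^{2^k}w\}$, and let the auxiliary hypotheses be the singletons.

The bounded learner lists the $O(n)$ concepts $c_v$ with $2^{|v|}+|v|\le n$, together with one $c_v$ with $|v|=n+1$. One of these candidates is correct. With membership or disjointness queries, it finds that candidate by word tests. With $\equiv_r$, $\subseteq_r$ or $\supseteq_r$, it submits every candidate. Among those answered YES, it takes one with the largest truncation, or the smallest in the case of $\supseteq_r$.

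In the exact model, take again $l=k$ and all $w$ of length $k$. For a hypothesis $c_v$, the answer NO is cheap for $\equiv_r,\subseteq_r,\supseteq_r$, while $\lambda$ violates dis and $0$ violates exh. For $|x|<2^k$, we have $x\in c_w$ exactly when $x\in\{\lambda,1\}$. This fixes the answer to a membership query on $x$, and to $\subseteq_r$ and dis on $\{x\}$. On $\{x\}$, the types $\equiv_r$ and $\supseteq_r$ receive NO, and exh receives $0$ or $00$.

So all queries shorter than $2^k$ have cheap answers of length at most 2. This defeats a strategy with bound $p$ as soon as $p(k,2)<2^k-1$.

*Case C: $\Pi$ contains exactly one of $\subseteq,\supseteq$, and does not contain $\equiv$.* By duality, assume that it contains $\subseteq$. Here $H=C$. Let $M_1,M_2,\dots$ list all query algorithms, each infinitely often, so that $t$ steps of $M_k$ can be simulated in time polynomial in $k+t$. Put $d_k=T_k\cup0^\star$. Run $M_k$ on input $k$ with the following answers, where $v$ denotes the submitted representation:

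- Membership queries are answered according to $d_k$.
- The types $\equiv_r$ and $\supseteq_r$ receive NO, dis receives $\lambda$, and exh receives $100$.
- A subset query receives YES if $|v|=k$. Otherwise it receives a shortest word of $T_{|v|}\setminus T_k$.

Abort the run if it attempts any other query, or more than $2^k-2$ queries. For $|v|=k$, let $t_v$ be the first step at which $v$ is submitted as a hypothesis or is output, with $t_v=\infty$ if this never happens. Define
$$c_v=T_k\cup\{0^j:j<2^k+t_v\}.$$
The run does not refer to these concepts, so the definition is not circular. Deciding whether $0^j\in c_v$ requires simulating at most $j$ steps, so we have a representation class.

For the bounded learner, note that if $2^{k'}>n$, then all $c_v$ with $|v|=k'$ have the same truncation. Hence at most $2n+l$ candidates cover all truncations of $C[l]$, and these truncations can be listed in polynomial time. The learner asks a subset query on each candidate. Among those answered YES, it outputs one with the largest truncation.

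Now suppose that $M_k$ is an exact learner with bound $p$, where $k$ is so large that $p(k,k+1)\le2^k-2$. At most $2^k-1$ words $v$ of length $k$ have finite $t_v$, so $d_k\in C[k]$. Every submitted $v$ of length $k$ represents a finite, hence proper, subset of $d_k$. It follows that $d_k$ admits all the prescribed answers.

These answers have length at most $k+1$, so the run is not aborted and must output a representation of $d_k$. But its output either has the wrong tag or represents a finite concept. This is a contradiction. $\square$

The bound in [4] is $m(p(l,m)+2)$, where $p$ bounds both the number and the length of the queries of $B$. The next theorem shows that the factor $\log\log m$ in part 3 cannot be reduced further, even with unlimited computation.

**Theorem 6** *There is a problem that is bounded learnable under $\{\equiv\}$ with at most $q(l)=2\lfloor\sqrt l\rfloor+1$ queries and has the following property. If $f$ is nondecreasing, and some polynomial exact strategy has asked at every moment at most $q(l)f(m)$ queries, then $f(m)=\Omega(\log\log m)$.*

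**Proof** For $k\ge2$, represent $a\in\{1,\dots,k\}^k$ by the $k\times k$ binary matrix with ones at the positions $(j,a_j)$, read as a word of length $k^2$. Let $e_{j,i}$ be the matrix with a single one, at $(j,i)$. Define the following words of length $k^2+3$:
$$t_k=100\,0^{k^2},\qquad x_{j,i}=101\,e_{j,i},\qquad y_a=110\,a.$$
We say that $x_{j,i}$ lies in row $j$. The targets are
$$c_a=\{t_k,\ y_a,\ x_{1,a_1},\dots,x_{k,a_k}\}.$$

Put $\rho(s)=\lceil\log\log s\rceil$ for $s\ge3$. The auxiliary hypotheses are $\emptyset$ and the sets $\{t_k,0^s\}\cup Y$, where $Y$ is a set of words $x_{j,i}$ for this $k$, at least one of which lies in row $\min(k,\rho(s))$. We call this the *required row*. Such a hypothesis is represented by listing its words, so its length is at least $s$.

The bounded learner first submits $\emptyset$. Either it is done, or the counterexample reveals $k$ and shows that $n\ge k^2+3$. It then submits auxiliary hypotheses with $s=n+1$. It puts in $Y$ all words $x_{j,i}$ known to be in the target. If none lies in the required row, it adds one unrefuted guess from that row.

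Each counterexample reveals a new word $x_{j,a_j}$ (at most $k$ times), refutes the guess (at most $k-1$ times), or is $y_a$, which identifies the target. The total is at most $2k+1\le q(l)$ queries.

Now consider an exact strategy with bound $p$ on input $l=k^2$. For each row $j$ the teacher keeps a set $A_j$ of possible values, initially $\{1,\dots,k\}$. A row is *solved* when $\|A_j\|=1$. The teacher answers as follows.

- If the hypothesis omits $t_k$, it returns $t_k$.
- For a hypothesis $c_b$ containing $t_k$, it chooses an unsolved row $j$, returns $x_{j,b_j}$, and deletes $b_j$ from $A_j$ if present.
- For $\{t_k,0^s\}\cup Y$, it returns $0^s$ if the required row $j$ is solved. Otherwise it returns some $x_{j,i}\in Y$ and deletes $i$ from $A_j$ if present.

Every $c_a$ with $a\in\prod_jA_j$ admits these answers. Solving a row takes $k-1$ deletions. So for $r<k$, at most $r$ rows are solved during the first $r(k-1)$ queries, and the strategy cannot stop during that time.

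Let $M=\max(m,k^2+3)$. Choose an integer $D\ge1$, independent of $k$ and $m$, with $p(k^2,m)\le M^{2^D}$. Only an answer $0^s$ can increase $M$. Since $s\le M^{2^D}$, it raises $\rho(M)$ by at most $D$. Take $r=\lfloor k/(2D)\rfloor$, with $k$ so large that
$$\rho(k^2+3)+(r+1)D\le k.$$
Each of the first $r+1$ increases of $\rho(M)$ then leads to a value at most $k$, which must be the index of a solved row. These values are distinct. Hence there are at most $r$ increases during the first $r(k-1)$ queries, and $m\le2^{2^k}$ throughout.

It follows that $f(2^{2^k})\ge r(k-1)/(2k+1)=\Omega(k)$ for all large $k$. Monotonicity of $f$ finishes the proof. $\square$

### 3.4 From Exact to Bounded Learning

**Definition 7** *A problem is* truncation-closed *if there is a polynomial $b$ such that $c_n\in C$ and $l(c_n)\le b(l(c),n)$ for all $c\in C$ and all $n$.*

This is weaker than the condition in [4], where $b$ does not depend on $n$. That condition leaves each concept only finitely many truncations, so it forces all concepts to be finite. Definition 7 includes, for instance, all deterministic finite automata. Our truncation-closed counterexamples satisfy the stronger condition as well.

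**Lemma 8** *Suppose that for every $k\ge1$ the following hold.*

1. *Each $K_w$ with $|w|=k$ is the truncation at $k+2$ of a member of $C[k]$.*
2. *On the words of length $k+2$, each hypothesis agrees with some $K_v$ with $|v|=k$, or contains at most one word, or omits at most one word.*

*Then the problem has no polynomial bounded strategy under any protocol.*

**Proof** Take $l=k$ and $n=k+2$. It suffices to find a cheap answer to every query, for the $2^k$ truncations $K_w$. This is clear for membership queries, and (1) handles hypotheses that agree with some $K_v$.

Any other hypothesis is $S$ or $\bar S$, where $S$ has at most one word of length $n$. If the violations are $S\cap c$ or $S\setminus c$, their intersection with $X_n$ depends on $w$ only through that word. It is therefore the same for all targets but at most one. Otherwise the violations include $\bar S\cap c$ or $\bar S\setminus c$. Then some word $10u$ or $11u$ of length $n$, respectively, is a violation for all targets. $\square$

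**Theorem 9** *Let $\Pi$ be a protocol.*

1. *"Query learnable implies query bounded learnable" holds for all problems if and only if $\Pi$ contains no type besides $\equiv$ and $\equiv_r$. The same is true of "learnable implies bounded learnable".*

2. *"Query learnable implies query bounded learnable" holds for all truncation-closed problems if and only if $\Pi$ contains neither $\subseteq$ nor $\mathrm{exh}$. In that case nonuniform learnability suffices as the premise.*

3. *For truncation-closed problems, "learnable implies bounded learnable" is true if $\Pi$ contains none of $\subseteq$, $\mathrm{exh}$, $\subseteq_r$, $\mathrm{exh}_r$. It is false if $\Pi$ contains $\subseteq$ or $\mathrm{exh}$. For every other protocol it is equivalent to $\mathsf P=\mathsf{NP}$.*

**Proof** *Part 1.* Suppose that $\Pi$ has only equivalence types. Run the exact learner on input $l$ against the bounded teacher. A YES solves the bounded problem. Every other answer is admissible for $c$ in the exact model and keeps $m\le n$. This proves sufficiency.

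For any other protocol, let $w\in\{0,1\}^k$ represent
$$K_w\cup\{1^{k+2}0^i:1\le i\le k,\ w_i=1\}.$$
Let the auxiliary hypotheses be the singletons and their complements. An exact learner finds $k$ by testing the words $10^{k'+1}$ for $1\le k'\le l$, and then reads $w$ with $k$ more word tests. By Lemma 8, the problem is not query bounded learnable.

*Positive cases of parts 2 and 3.* Suppose that $\Pi$ contains neither $\subseteq$ nor exh. Let $A$ be an exact strategy with bound $p$. We run it on input $b(l,n)$, giving answers admissible for the target $c_n$.

- A membership query outside $X_n$ receives NO. The others are passed to the bounded teacher.
- Equivalence queries of either kind are passed on. A YES solves the bounded problem, and any other answer is admissible for $c_n$.
- Superset and disjointness queries of either kind are passed on. Their violations for $c_n$ are exactly their violations for $c$ inside $X_n$.
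- For $\subseteq_r$, answer NO if $h$ has a word outside $X_n$, and otherwise pass the query on. For $\mathrm{exh}_r$, do the same with $\bar h$ in place of $h$.

All counterexamples lie in $X_n$. So the number and the length of the queries are at most $p(b(l,n),n)$.

If the last rule is never needed, the simulation preserves polynomial time. In general that rule involves an undecidable test, so it cannot be part of a polynomial time translation of the kind required of closed protocols in [4]. It still defines a polynomial bounded *strategy*. By Lemma 3, the problem is query bounded learnable, and it is bounded learnable if $\mathsf P=\mathsf{NP}$.

*Protocols containing $\subseteq$ or exh.* Let $C$ consist of the sets $K_w$, represented by $w$, and of $\emptyset$, represented by $\lambda$. Let the auxiliary hypotheses be the singletons and their complements. Every truncation of a target is that target or $\emptyset$, so the problem is truncation-closed. By Lemma 8, it is not query bounded learnable.

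An exact learner uses $\subseteq$ or exh to test the words $1^s$ for $s=2,4,8,\dots,2^l$. No target contains these words, so each test returns $1^s$ as its only possible counterexample. Each tested word has length at most $2m+2$, so the running time is polynomial at every moment. Once $m=2^l$, the learner tests all words $00v$ with $1\le|v|\le l$ and identifies the target. Thus the problem is learnable, and both implications fail.

*Protocols containing $\subseteq_r$ or $\mathrm{exh}_r$.* It remains to show that for these protocols the implication in part 3 gives $\mathsf P=\mathsf{NP}$. Encode Boolean formulas in binary, so that a formula of length $k$ has at most $k$ variables. For a formula $\psi$ of length $k$, put
$$c_\psi=\{1^{k+2},\,1^{k+1}0\}\cup\{1^i0^{k+2-i}:1\le i\le k,\ \psi_i=1\}.$$
The targets are $\emptyset$, represented by $\lambda$, and the sets $c_\psi$ with $\psi$ satisfiable. The representations of $c_\psi$ are the strings $\psi a$, where $a$ is a satisfying assignment padded to $k$ bits. All words of a target have the same length, so the problem is truncation-closed.

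For each formula $\chi$, let $S_\chi=\{0^{2^{|\chi|}}\}$ if $\chi$ is satisfiable, and $S_\chi=\emptyset$ otherwise. We represent this set by $\chi$. Whether $x\in S_\chi$ is decidable in polynomial time, since satisfiability has to be checked only when $|x|=2^{|\chi|}$. The auxiliary hypotheses are the singletons, the sets $S_\chi$, and the complements of both.

An exact learner uses word tests to find $k$ and $\psi$, or to discover that the target is empty. Every word of a target begins with 1, so $S_\chi\subseteq c$ exactly when $\chi$ is unsatisfiable. One $\subseteq_r$ or $\mathrm{exh}_r$ query therefore decides satisfiability. By fixing variables one at a time, the learner finds a satisfying assignment of $\psi$. So the problem is learnable.

Suppose that it has a polynomial time bounded learner $B$. Given any formula $\psi$ of length $k$, run $B(2k,k+2)$ up to its time bound, answering according to the set $c_\psi$. This takes polynomial time. Indeed, with $n=k+2$, either $h_n$ or $X_n\setminus h$ can be listed in polynomial time for every hypothesis $h$. So the violations in $X_n$ form a computable short list, or the complement in $X_n$ of one, and in both cases we can find a violation if there is any.

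If $\psi$ is satisfiable, $B$ outputs a hypothesis with truncation $c_\psi$. This set contains at least two words of $X_n$ and omits at least two, so the hypothesis is not auxiliary. The output is thus $\psi a$ for a satisfying assignment $a$. Accepting exactly when this happens decides satisfiability in polynomial time. $\square$

Angluin [2] requires the polynomial bound at every moment, which keeps a learner from paying for past work with one late counterexample. The proof shows that subset queries still let a learner enlarge its allowance gradually. The exclusion of subset queries in [4] is therefore necessary.

We now return to the convention of [4], in which the learner receives $l(c)$ itself. Theorems 5 and 6, part 1 of Theorem 9, and all our counterexamples are unaffected. The simulations involved pass $l$ on unchanged, and the hard targets have length exactly $l$.

The positive statement of part 2 also remains true whenever $\Pi$ contains a type other than disjointness and exhaustiveness. This covers every type listed in [4]. To see it, run the simulation of $A$ on every input $l'\le b(l,n)$, cutting it off if it exceeds the bound $p(l',n)$. For each $l'$, at most one truncation $g\in C$ with $l(g)=l'$ admits all the answers, because the run on $l'$ must output it. So at most $b(l,n)+1$ candidates remain. They can be told apart by membership queries, or by submitting each of them in an equivalence, subset or superset query. Lemma 3 then applies, including its $\mathsf P=\mathsf{NP}$ clause.

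Under that convention we claim the unconditional time bound of part 3 only when $\equiv$ or $\equiv_r$ is available to check the output of each clocked run.

### 3.5 Arbitrary Protocols

When the two models disagree, a dimension defined in the bounded model says nothing about exact learning. One can recover a characterization by bounding the length of the answers while leaving the concepts untruncated.

In this section a protocol is any set of queries, together with a nonempty set of admissible answers for each query and concept. Each answer has a length, and $m$ is the greatest length received so far. A query *separates* two concepts if they admit no common answer to it. The following is a variant of the general dimension of [3].

**Definition 10** *Let $G(l,n)$ be the least $d\ge1$ with the following property, or $\infty$ if there is none. For every assignment of answers of length at most $n$ to the queries of length at most $d$, some set of at most $d$ of the resulting query-answer pairs is admitted by at most one concept of $C[l]$.*

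If $d$ has this property, so does every larger integer.

**Theorem 11** *Under any protocol, a problem is nonuniformly learnable if and only if $G$ is polynomially bounded and every two distinct targets are separated by some query.*

**Proof** Suppose that there is an exact strategy with bound $p$. If no query separated two distinct targets, the teacher could always give an answer common to both, and the strategy would fail on one of them.

To bound $G$, take $d=p(l,n)$ and an assignment as in Definition 10. Run the strategy with the assigned answers for as long as some member of $C[l]$ admits them all. During this time $m\le n$, so there are at most $d$ queries, each of length at most $d$. At the end, either no concept remains, or the strategy has stopped and at most one remains. Hence $G(l,n)\le p(l,n)$.

Conversely, let $d(l,n)$ be a polynomial bounding $G$. Let $V$ be the set of members of $C[l]$ that admit the answers so far. While $\|V\|\ge2$, perform the following round with $d=d(l,m)$.

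First ask a query of length at most $d$ for which every answer of length at most $m$ removes at least $(\|V\|-1)/d$ members of $V$. Such a query exists. Otherwise, assigning to each query an answer that removes fewer would contradict Definition 10. Then, if some query of length at most $m$ separates two members of $V$, ask it too.

Each round increases $m$ or multiplies $\|V\|-1$ by at most $1-1/d$. So at every moment the number of rounds is at most $m+d(l,m)\ln\|C[l]\|+2$, and the strategy is polynomial.

In an infinite run, $V$ would eventually be constant, and $m$ would then grow in every round. A query separating two members of $V$ would eventually be asked and would remove one of them, a contradiction. So the strategy stops with $V=\{c\}$. $\square$

The separation condition is automatic for protocols containing membership queries, or equivalence, subset or superset queries of either kind.

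## 4 Conclusions

Theorems 5 and 9 determine, for each standard protocol, whether conclusions drawn from a learning dimension in the bounded model carry over to the exact model.

A polynomial upper bound always yields an exact strategy precisely when the protocol is saturated and contains full equivalence, subset or superset queries. The cost is a factor $O(\log\log m)$, which is optimal in general. For truncation-closed problems, a superpolynomial lower bound always carries over precisely when the protocol has no full subset or exhaustiveness queries. With no assumption on the problem, the two models coincide only for the protocols $\{\equiv\}$ and $\{\equiv,\equiv_r\}$. Where the transfer fails, Theorem 11 still characterizes nonuniform exact learnability.

Most of our counterexamples use hypotheses outside the target class, as the model allows. We have not classified the protocols under the additional restriction $H=C$.
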